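# Quality Sensitive Price Competition with Heterogeneous Secondaries: Equilibrium Uniqueness and the Role of a Common Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spectrum oligopoly in which statistically identical primaries price channels whose qualities they observe privately. Ghosh and Sarkar proved that, under a single-crossing condition, the symmetric Nash equilibrium (NE) is unique when all secondaries have the same penalty function. They left the case of different penalty functions open. We let the secondaries form a random sequence with arbitrarily dependent penalty functions and acceptance thresholds. Under mild boundedness and nondegeneracy assumptions, a symmetric NE always exists. Under single crossing, we show that a family of penalty functions guarantees a unique symmetric NE in every such market *if and only if* its members rank all offers in the same order. In that case the NE can be computed by successive bisections when the thresholds take finitely many values. There is also no asymmetric NE if the secondaries are bounded in number and arrive in uniformly random order. For a fixed order, asymmetric NEs can exist.

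## I. Introduction

A license holder (a primary) can earn revenue from an idle channel by leasing it to an unlicensed user (a secondary). The quality of the channel fluctuates, and the primary must quote a price without seeing the channels of its competitors. It also knows little about its customers. Secondaries run different applications, so they differ in what they will pay and in how they weigh price against transmission rate. We ask when price competition still has a single predicted outcome in the presence of these differences.

Price competition with uncertain availability and one quality level has been studied by Janssen and Rasmusen [4] and by Kasbekar and Sarkar [5]. Ghosh and Sarkar [1] introduced multiple quality levels. Under a single-crossing condition they proved that the symmetric NE exists uniquely, and computed it. They later excluded asymmetric NEs [2]. Both papers give every secondary the same penalty function and threshold, and [1] poses the removal of this assumption as an open problem. The closest work with unequal secondaries is that of Kasbekar and Sarkar [3]. They compute an NE and prove it unique among symmetric NEs, for one quality level and independent, identically distributed valuations. Serving buyers in random order is a discrete form of proportional rationing in Bertrand–Edgeworth games [6].

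Unequal secondaries create a new difficulty. In [1], [2], the probability of a sale depends only on *how many* competitors make better offers. The profit in the worst state can therefore be read off at the threshold, and a recursion gives the other profits. With unequal secondaries it also matters *which* better offers are made, since these determine which secondaries remain. The recursion then has no starting point. We replace it by a maximum principle. Comparing two candidate equilibria is a familiar strategy for first-price auctions [7], [8], but here the comparison must involve the entire distribution of better offers.

We describe the model and its three standing assumptions in Section II. In Section III we prove that a symmetric NE exists for arbitrary secondaries. We prove it unique when the secondaries share a single-crossing ranking, whatever the joint law of their number, thresholds and order. This contains the existence and uniqueness theorem of [1]. Section IV extends the exclusion of asymmetric NEs in [2] to such secondaries, when they are bounded in number and arrive in random order. Section V shows that the common ranking cannot be relaxed: *any* two penalty functions that disagree on one pair of offers produce multiple symmetric NEs in some random-order market.

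*The Appendix contains the proofs.*

## II. System Model

There are $l\ge2$ primaries, each with one channel. The channel states are independent. A channel is in state $j\in\{1,\dots,n\}$ with probability $q_j>0$, and is unavailable with probability $1-q>0$, where $q=\sum_jq_j$. Put $Q_j=\sum_{h\ge j}q_h$ and $Q_{n+1}=0$. A primary in state $j$ makes an *offer* $(j,p)$ at a price $p\ge c$, where $c\ge0$ is the transaction cost. It earns $p-c$ if it sells, and $0$ otherwise.

A *penalty profile* $g=(g_1,\dots,g_n)$ consists of continuous, strictly increasing, unbounded functions on $[c,\infty)$ with $g_1>\dots>g_n$. Let $f_j=g_j^{-1}$. The single-crossing condition of [1] is

$$\frac{f_j(y)-c}{f_h(y)-c}<\frac{f_j(x)-c}{f_h(x)-c}\qquad\text{for all }x>y>g_j(c),\ j<h.\tag{1}$$

We assume (1) only where we say so.

A *secondary* has its own profile $g$ and its own threshold $v$. It *accepts* $(j,p)$ if $g_j(p)\le v$. The *demand* is a random finite sequence of $M$ secondaries, independent of the states and prices. The primaries know only its law. Secondaries are served in sequence. Each buys the unsold offer of least penalty among those it accepts, if there is one. Ties are resolved by a uniformly random priority order on the primaries.

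Let $N(j,p)$ be the number of secondaries that accept $(j,p)$. A *market* is a choice of $l$, the $q_j$ and the law of the demand satisfying the following assumptions.

- **(A1)** For some $\bar p$, almost surely $N(j,\bar p)=0$ for all $j$.
- **(A2)** For each $j$ there is $p>c$ with $P(N(j,p)\ge1)>0$.
- **(A3)** If $P(N(j,p)\ge1)>0$, then $P(1\le N(j,p)\le l-1)>0$.

Thus prices are bounded, every state can make a profit, and demand is sometimes scarce. (A3) is automatic if $M<l$. The model of [1] is the case of $m$ identical secondaries with $1\le m<l$ and $v>g_1(c)$.

**Definition 1.** A strategy of primary $i$ specifies a price distribution $\psi_{i,j}$ for each state $j$. A strategy profile is an *NE* if each $\psi_{i,j}$ maximizes the expected profit of $i$ in state $j$. We denote this profit by $u_{i,j}$. The NE is *symmetric* if $\psi_{i,j}$ does not depend on $i$, and we then write $\psi_j$ and $u_j$.

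**Definition 2.** Profiles $g,g'$ are *concordant* if, for all pairs of offers,
$$g_j(p)<g_h(p')\iff g'_j(p)<g'_h(p').$$
A market has *common ranking $g$* if the profile of every secondary is concordant with $g$. The thresholds are unrestricted.

**Definition 3.** A market has *random order* if $M$ is bounded and, given $M$, the law of the demand is invariant under permutations of the sequence.

Under a common ranking $g$ we identify the offer $(j,p)$ with its penalty $x=g_j(p)$, and regard $\psi_{i,j}$ as the distribution function (d.f.) of this penalty. The margin is $a_j(x)=f_j(x)-c$ for $x\ge g_j(c)$, and we set $a_j(x)=0$ otherwise.

The $k$th secondary then accepts exactly the offers with $x\le V_k$. Here $V_k$ is the value of $g_n$ at the highest price that this secondary accepts in state $n$, and $V_k=-\infty$ if it accepts nothing. We write $N(x)=\#\{k:V_k\ge x\}$.

## III. A Symmetric NE: Existence, Uniqueness and Computation

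### A. Structure of a symmetric NE

Two structural properties from [1] persist, with similar proofs.

**Theorem 1.** *In any market, the d.f.s of a symmetric NE are continuous.*

Under a common ranking, let $L_{i,j}$ and $U_{i,j}$ be the least and greatest points of the support of $\psi_{i,j}$. We drop $i$ for a symmetric NE.

**Theorem 2.** *In a market with a common ranking satisfying (1), every NE has $U_{i,h}\le L_{i,j}$ for all $i$ and all $j<h$.*

A symmetric NE of such a market is therefore determined by $G=\sum_jq_j\psi_j$: the function $\psi_j$ is $(G-Q_{j+1})/q_j$ truncated to $[0,1]$. Unlike [1], our analysis allows gaps within and between the supports.

### B. Uniqueness and computation

**Theorem 3.** *A market with a common ranking satisfying (1) has at most one symmetric NE.*

Let $Y$ be a list of penalties, each at most $x$. Denote by $\sigma(x;Y)$ the probability that an offer at $x$ is sold when the offers ahead of it are those in $Y$.

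For the computation, suppose that the $V_k$ take finitely many values. Let $v_0=g_n(c)$, and let $v_1<\dots<v_K$ be the values above $v_0$ that occur with positive probability. For $0=z_0\le z_1\le\dots\le z_k\le q$ define the polynomial

$$R_k(z_1,\dots,z_k)=\sum_{s_0+\dots+s_k=l-1}\binom{l-1}{s_0,\dots,s_k}(1-z_k)^{s_0}\prod_{i=1}^k(z_i-z_{i-1})^{s_i}\;\sigma(v_k;Y_s),$$

where $Y_s$ has $s_i$ copies of $v_i$ for $1\le i\le k$. In a symmetric NE, an offer at $x\in(v_{k-1},v_k]$ sells with probability $R_k(G(v_1),\dots,G(v_{k-1}),G(x))$.

Suppose that $\psi_n,\dots,\psi_{j+1}$ are known, and put $U_{n+1}=v_0$. A *trial value* for $u_j$ is a number $t>0$ that is at least $a_j(U_{j+1})$ times the sale probability at $U_{j+1}$. This bound depends only on the known d.f.s. Given $t$, the following *sweep* builds a function $H$.

1. Set $t_j=t$, $x_{j+1}=U_{j+1}$, and $H=\sum_{h>j}q_h\psi_h$ on $(-\infty,x_{j+1}]$. Begin stage $j$.
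2. In stage $h$, extend $H$ to the right of $x_{h+1}$. For $x\in(v_{k-1},v_k]$, let $H(x)$ be the least $z\ge H(\max\{v_{k-1},x_{h+1}\})$ with
$$a_h(x)\,R_k(H(v_1),\dots,H(v_{k-1}),z)\le t_h.\tag{2}$$
The stage ends at the first point $x_h\le v_K$ with $H(x_h)=Q_h$. If there is no such point, the sweep *stalls*.
3. If $h=1$, the sweep *finishes*. Otherwise set $t_{h-1}=t_h\,a_{h-1}(x_h)/a_h(x_h)$. The sweep finishes if $t_{h-1}=0$, and begins stage $h-1$ if $t_{h-1}>0$.

**Theorem 4.** *Consider a symmetric NE of a market with a common ranking satisfying (1), in which the $V_k$ take finitely many values. The sweep finishes if $t<u_j$ and stalls if $t>u_j$. If $t=u_j$, stage $j$ produces $G$ on $[U_{j+1},U_j]$.*

Since $u_j\le\bar p-c$, bisection on $t$ converges to $u_j$, which then gives $\psi_j$. The NE is obtained by doing this for $j=n,\dots,1$. For identical secondaries $K=1$, and equality in (2) is the formula of [1, Lemma 2].

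### C. Existence

**Theorem 5.** *Every market has a symmetric NE.*

This theorem needs neither (1) nor a common ranking.

## IV. Asymmetric NEs

**Theorem 6.** *In a random-order market with a common ranking satisfying (1), every NE is symmetric. Such a market therefore has exactly one NE.*

The assumption on the order cannot be omitted.

**Example.** Let $l=3$, $n=1$, $q=1/2$, $c=0$ and $g_1(p)=p$. A secondary with threshold $1$ is served first, followed by one with threshold $2$. Let primary 1 quote $1$, and let primaries 2 and 3 use the d.f. $2-2/x$ on $[1,2]$.

Whenever primary 1 is available, it sells to the first secondary and earns $1$. A price $x\in(1,2]$ therefore earns $x\cdot x^{-1}=1$ for primary 2 or 3. It would earn $x\cdot x^{-2}<1$ for primary 1. No other price earns more than $1$, so this is an asymmetric NE.

## V. Necessity of a Common Ranking

**Theorem 7.** *Let $g^1,g^2$ be any two profiles that are not concordant, and let $l>m\ge13$. There is a random-order market with $l$ primaries and exactly $m$ secondaries, each with profile $g^1$ or $g^2$, that has two symmetric NEs with different profit vectors $(u_1,\dots,u_n)$.*

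Theorems 3, 5, 6 and 7 together give our main result.

**Theorem 8.** *Let $\mathcal G$ be a nonempty family of profiles, each satisfying (1). Consider all markets whose secondaries have profiles in $\mathcal G$ and arbitrary thresholds. The following are equivalent.*

1. *The members of $\mathcal G$ are pairwise concordant.*
2. *Every such market has exactly one symmetric NE.*
3. *Every such market with random order has exactly one NE.*

*Remark.* Suppose that a secondary values a channel in state $j$ at $v+\theta j$ with $\theta>0$, so that $g_j(p)=p-\theta j$. If $\theta$ is common, the symmetric NE is unique in every market, however $v$ varies. If $n\ge2$ and $\theta$ may take two values, however close, uniqueness fails in some market.

## VI. Discussion and Future Work

Theorem 8 concerns guarantees over all markets, and a particular market with conflicting rankings may still have a unique NE. The markets of Theorem 7 use dependent secondaries and small availability probabilities. We do not know which families guarantee uniqueness when the secondaries are independent, or when there are fewer than 13 of them. We have also kept the assumption of [1] that the primaries are statistically identical.

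## VII. Appendix

We use three elementary facts throughout.

**Observation 1.**

(a) Fix the demand, the priorities and the other offers. An offer that is unsold remains unsold if its price is raised, because each secondary in turn makes the same choice as before.

(b) For each realization, $N(j,\cdot)$ is nonincreasing and is constant on an interval $[p-\eta,p]$ for each $p>c$. Hence $(p-c)P(N(j,p)\ge1)$ is upper semicontinuous in $p$.

(c) All NE profits are positive, by (A2) and because all competitors may be unavailable.

### A. Proofs of Section III-A

**Lemma 1.** *Let $p>c$ and $P(N(j,p)\ge1)>0$. There is $\beta>0$ such that the following holds for all small $\eta>0$. Suppose that all primaries use the same strategy, and that in state $j$ it gives probability at least $\alpha$ to an interval $J$ with $p\in J\subseteq[p-\eta,p+\eta]$. A primary that moves this mass to prices at least $p-\eta$ and below all of $J$ gains, in state $j$, at least*
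$$(p-\eta-c)\,\beta\, q_j^{l-1}\alpha^l/l-2\eta.$$

*Proof.* By (A3) and Observation 1(b), there is $\eta_0\in(0,p-c)$ such that the event $1\le N(j,p)=N(j,p-\eta_0)\le l-1$ has probability $\beta>0$. Let $\eta\le\eta_0$.

Suppose that this event occurs, all competitors are in state $j$, all $l$ prices lie in $J$, and the deviator is last by price and priority. By symmetry this has probability at least $\beta q_j^{l-1}\alpha^l/l$. The deviator then fails to sell before the move, and sells after it. In all other cases the move loses no sale, by Observation 1(a). Finally, the margin falls by at most $2\eta$. ∎

*Proof of Theorem 1.* An atom $p$ of $\psi_j$ earns $u_j>0$, so Lemma 1 applies with $J=\{p\}$. For small $\eta$ the gain is positive, a contradiction. ∎

Now assume a common ranking. Offers are then sold in order of penalty, because a secondary that rejects the best remaining offer rejects all of them. An offer at $x$ with $y_1\le\dots\le y_s$ ahead of it is sold if and only if there are indices $k_1<\dots<k_{s+1}$ with

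$$V_{k_1}\ge y_1,\ \dots,\ V_{k_s}\ge y_s,\ V_{k_{s+1}}\ge x.\tag{3}$$

Indeed, if it is sold, the actual buyers provide such indices. Conversely, given such indices, induction shows that the $i$th offer is sold no later than step $k_i$.

By (3), $\sigma(x;Y)$ does not increase when $x$ is raised, an entry of $Y$ is raised, or an entry is added. Also, the offer is certainly sold if $N(x)\ge s+1$.

Let $r_i(x)$ be the expectation of $\sigma(x;Y)$ when $Y$ lists the penalties of the competitors of $i$ that are *strictly* below $x$. This is the sale probability of $i$ if it wins all ties. It is nonincreasing and left-continuous. The true sale probability $\hat r_i$ satisfies $\hat r_i(x)\le r_i(x)\le\hat r_i(x')$ for $x'<x$. In any NE it follows that

$$a_j(x)r_i(x)\le u_{i,j}\ \text{ for all }x,\quad\text{with equality on }\operatorname{supp}\psi_{i,j}.\tag{4}$$

The inequality follows by letting $x'\uparrow x$. Equality holds $\psi_{i,j}$-almost everywhere, and it extends to the support because $a_jr_i$ is upper semicontinuous.

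*Proof of Theorem 2.* Let $j<h$, $x\in\operatorname{supp}\psi_{i,j}$ and $y\in\operatorname{supp}\psi_{i,h}$, and suppose that $x<y$. By (4),
$$a_j(x)r_i(x)\ge a_j(y)r_i(y),\qquad a_h(y)r_i(y)\ge a_h(x)r_i(x).$$
All the factors are positive. Hence $a_j(x)/a_h(x)\ge a_j(y)/a_h(y)$, contrary to (1). ∎

### B. Proofs of Section III-B

We first isolate the effect of one competitor on an offer at $x$. Let $Z$ be the random list of penalties strictly below $x$ quoted by the other $l-2$ competitors. For $y<x$ put

$$\kappa(y)=E\big[\sigma(x;Z)-\sigma(x;Z\cup\{y\})\big].\tag{5}$$

By (3), $\kappa$ is nonnegative and nondecreasing. Thus each set $I_t=\{y<x:\kappa(y)>t\}$ is empty or is an interval with right endpoint $x$. For a finite signed measure $\Delta$, Fubini's theorem gives

$$\int_{y<x}\kappa\,d\Delta=\int_0^\infty\Delta(I_t)\,dt.\tag{6}$$

We use the same symbol for a measure and its cumulative function.

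Call $G$ *admissible* if it is continuous, nondecreasing, zero up to $g_n(c)$, and at most $q$. Let $r_G$ be the sale probability when each competitor independently quotes according to $dG$ and is absent with the remaining probability.

**Lemma 2 (maximum principle).** *Let $G,H$ be admissible and $\Delta=G-H$.*

*(a) If $\Delta(y)\le\Delta(x)$ for all $y<x$, then $r_H(x)\ge r_G(x)$.*

*(b) If $\Delta(y)<\Delta(x)$ for all $y<x$, and $P(N(x)\ge1)>0$, then $r_H(x)>r_G(x)$.*

*Proof.* Change the laws of the competitors from $G$ to $H$ one at a time. This gives
$$r_H(x)-r_G(x)=\sum_{i=0}^{l-2}\int_{y<x}\kappa_i\,d\Delta,$$
where $\kappa_i$ is (5) with $i$ of the other competitors using $G$ and the rest using $H$. Under (a), every interval with right endpoint $x$ has nonnegative $\Delta$-measure. So (a) follows from (6).

Under (b), every nonempty $I_t$ has positive $\Delta$-measure. It therefore suffices to find $y<x$ with $\kappa_{l-2}(y)>0$. By (A3) there are $s\in\{1,\dots,l-1\}$ and $\eta>0$ such that $N(x-\eta)=N(x)=s$ has positive probability. Moreover,
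$$G(x)-G(x-\eta)\ge\Delta(x)-\Delta(x-\eta)>0.$$
So with positive probability this demand event occurs, $s-1$ of the other competitors quote in $(x-\eta,x)$, and the rest are absent. The offer at $x$ is then sold, but it is not sold if an offer at $y=x-\eta/2$ is added. ∎

**Lemma 3.** *Let $G,H$ be admissible, $L\le U$, and $G\le H$ on $(-\infty,L]$. Suppose that $r_H<r_G$ at $L$ and on $[L,U]\cap\operatorname{supp}G$. Then $G<H$ on $[L,U]$.*

*Proof.* Let $z$ be the least maximizer of $G-H$ on $[L,U]$. Either $z=L$ or $z\in\operatorname{supp}G$, so $r_H(z)<r_G(z)$. If $(G-H)(z)\ge0$, Lemma 2(a) would give $r_H(z)\ge r_G(z)$. ∎

For $h\ge2$ and $x>g_h(c)$ put $\lambda_h(x)=a_{h-1}(x)/a_h(x)$. By (1), $\lambda_h$ is nondecreasing. Applying (4) at $U_h$ and at $L_{h-1}$ shows that every symmetric NE satisfies

$$u_h\lambda_h(U_h)\le u_{h-1}\le u_h\lambda_h(L_{h-1}).\tag{7}$$

*Proof of Theorem 3.* Suppose that $\psi,\tilde\psi$ are distinct symmetric NEs. Their functions $G,\tilde G$ are admissible by Theorem 1. Let $j$ be the largest index with $\psi_j\ne\tilde\psi_j$.

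*Case i: $u_j=\tilde u_j$.* After exchanging the NEs if necessary, $\psi_j-\tilde\psi_j$ has a positive maximum. Let $z$ be its least maximizer. Then $z\in\operatorname{supp}\psi_j$ and $\tilde\psi_j(z)<1$. By Theorem 2, $G-\tilde G=q_j(\psi_j-\tilde\psi_j)$ on $(-\infty,z]$. Since $r_G(z)>0$, Lemma 2(b) applies and gives the contradiction
$$\tilde u_j\ge a_j(z)r_{\tilde G}(z)>a_j(z)r_G(z)=u_j.$$

*Case ii: $u_j\neq\tilde u_j$, say $\tilde u_j<u_j$.* Consider the statement

$$\tilde u_h<u_h\quad\text{and}\quad G\le\tilde G\text{ on }(-\infty,L_h].\tag{8}$$

It holds for $h=j$. Suppose that it holds for some $h$. By (4), $r_{\tilde G}<r_G$ on $\operatorname{supp}\psi_h$, so Lemma 3 gives $G<\tilde G$ on $[L_h,U_h]$. In particular $\tilde G(U_h)>Q_h$. This forces $h\ge2$ and $\tilde L_{h-1}<U_h$. By (7),
$$0<\tilde u_{h-1}\le\tilde u_h\lambda_h(\tilde L_{h-1})<u_h\lambda_h(U_h)\le u_{h-1}.$$
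As $G$ is constant on $[U_h,L_{h-1}]$, we also have $G\le\tilde G$ up to $L_{h-1}$.

Thus (8) for $h$ implies both $h\ge2$ and (8) for $h-1$. This cannot continue indefinitely, so we have a contradiction. ∎

*Proof of Theorem 4.* For admissible $H$ and $x\in(v_{k-1},v_k]$, (3) gives
$$r_H(x)=R_k(H(v_1),\dots,H(v_{k-1}),H(x)).$$
The polynomial $R_k$ is strictly decreasing in $z_k\in[z_{k-1},q]$. To see this, apply Lemma 2(b) at $v_k$ to two functions that agree up to $v_{k-1}$ and are linear on $[v_{k-1},v_k]$.

The current value of $H$ satisfies (2) at the start of each stage, by the choice of $t_h$. It still does so when a threshold is passed, since the sale probability can only drop there. As $a_h$ is continuous and nondecreasing, the sweep defines a continuous nondecreasing $H$. Extend $H$ as a constant after the sweep stops, so that it is admissible.

Throughout stage $h$ we have $a_hr_H\le t_h$. Equality holds wherever $H(x)>H(\max\{v_{k-1},x_{h+1}\})$. By upper semicontinuity, it holds on the support of the mass added in that stage.

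*Case i: $t<u_j$.* Suppose that the sweep stalls in stage $h_0$. For $h_0<h\le j$, monotonicity of $\lambda_h$ gives $a_{h-1}/t_{h-1}\le a_h/t_h$ to the left of $x_h$, and the reverse inequality to the right. Hence at each point the current stage maximizes $a_h/t_h$ over $h_0\le h\le j$. Since $r_H=0$ beyond $v_K$, we obtain $a_hr_H\le t_h$ on all of $[U_{j+1},\infty)$ for each such $h$.

Suppose that $t_h<u_h$ and that $G\le H$ up to $L_h$, as is true for $h=j$. Lemma 3 gives $G<H$ on $[L_h,U_h]$, so $H(U_h)>Q_h$. Therefore $h>h_0$ and $x_h<U_h$. By (7),
$$0<t_{h-1}=t_h\lambda_h(x_h)<u_h\lambda_h(U_h)\le u_{h-1}.$$
Also $G\le H$ up to $L_{h-1}$. The induction reaches $h=h_0$, a contradiction.

*Case ii: $t>u_j$.* Suppose that the sweep finishes. Suppose also that stage $h$ is run, $t_h>u_h$, and $H\le G$ up to $x_{h+1}$, as is true for $h=j$. Let $y_h$ be the least support point of the mass added in stage $h$. Then $H\le G$ up to $y_h$, and $r_G<r_H$ on that support.

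Lemma 3, with $G$ and $H$ exchanged, gives $H<G$ on $[y_h,x_h]$. So $G(x_h)>Q_h$, whence $h\ge2$ and $L_{h-1}<x_h$. By (7),
$$t_{h-1}=t_h\lambda_h(x_h)>u_h\lambda_h(L_{h-1})\ge u_{h-1}>0.$$
Stage $h-1$ is therefore run and satisfies the same hypotheses. The induction reaches $h=1$, a contradiction.

*Case iii: $t=u_j$.* We check that $G$ obeys the rule of stage $j$ on $(U_{j+1},U_j]$. The value $z=G(x)$ satisfies (2) by (4). If $G(x)>G(\max\{v_{k-1},U_{j+1}\})$, let $y$ be the least point with $G(y)=G(x)$. Then $y\in(v_{k-1},x]\cap\operatorname{supp}\psi_j$, so
$$a_j(x)r_G(x)\ge a_j(y)r_G(y)=u_j.$$
Hence no smaller $z$ satisfies (2). ∎

### C. Proof of Section III-C

For use in Theorem 7 we prove slightly more than Theorem 5, which is the case where every cap equals $\bar p$. We approximate by finite games and exclude atoms in the limit, following the approach of Dasgupta and Maskin [9].

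**Lemma 4.** *In any market, restrict the price in state $j$ to $[c,\bar p_j]$, where $c<\bar p_j\le\bar p$. The restricted game has a symmetric NE.*

*Proof.* Divide each $(c,\bar p_j]$ into $\nu$ equal half-open cells. Consider the finite game in which a primary picks one cell for each state, and its price is drawn uniformly from that cell. A finite symmetric game has a symmetric mixed NE [10]. Let $\mu_j^\nu$ be the resulting price laws. Pass to a subsequence along which $\mu_j^\nu\to\mu_j$ weakly for each $j$. By (A2) and $q<1$, the profit in each state is bounded away from $0$ for large $\nu$.

Suppose that $\mu_j$ has an atom of size $2\alpha$ at $p$. Then cells arbitrarily close to $p$ are used for large $\nu$. Observation 1(b) therefore gives $p>c$ and $P(N(j,p)\ge1)>0$. Fix $\eta$ small enough that the gain in Lemma 1 is positive. Let $J$ be the union of the cells that meet $(p-\eta/2,p+\eta/2)$. For large $\nu$ we have $\mu_j^\nu(J)\ge\alpha$, and moving this mass to the cell just below $J$ is profitable. This contradiction shows that every $\mu_j$ is atomless.

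Fix the demand, the states and the priorities. The allocation is locally constant in the prices unless some secondary is indifferent between two offers, or some offer lies exactly at a threshold. These exceptions have probability zero under independent atomless prices. By weak convergence and then dominated convergence, the profits under $\mu^\nu$ tend to those under $\mu$. In the same way, the sale probability of any fixed offer $(j,p)$ converges.

Let $p\in(c,\bar p_j]$. In the $\nu$th game, a primary may deviate to the last cell contained in $(c,p]$. Its margin tends to $p-c$, and its sale probability is at least that of $(j,p)$, by Observation 1(a). This deviation is not profitable. Passing to the limit, $(j,p)$ is not a profitable deviation from $\mu$. ∎

### D. Proof of Section IV

*Proof of Theorem 6.* Fix an NE and put $G_i=\sum_jq_j\psi_{i,j}$. For primaries $i\ne k$ and a penalty $x$, form $Z$ and $\kappa$ in (5) from the remaining $l-2$ primaries. Then

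$$r_i(x)-r_k(x)=\int_{y<x}\kappa\,d(G_i-G_k).\tag{9}$$

Let $\bar m$ bound $M$. Put $\gamma=2^{-\bar m}(1-q)^l$ and $W(x)=P(1\le N(x)\le|Z|+1)$. We claim that

$$\gamma W(x)\le\kappa(y)\le W(x)\qquad\text{for all }y<x.\tag{10}$$

The upper bound holds because the added offer is irrelevant if $N(x)=0$ or $N(x)\ge|Z|+2$.

For the lower bound, suppose that $N(x)=|Z|+1$ and that the secondaries accepting $x$ come first. Then adding any offer below $x$ prevents a sale that would otherwise occur. Given $M$ and $N(x)$, those secondaries come first with probability $1/\binom{M}{N(x)}\ge2^{-\bar m}$. Each primary contributes to $Z$ with probability at most $q$, so a union bound over sets of $s$ primaries gives $P(|Z|=s)\ge(1-q)^lP(|Z|\ge s)$. Since $Z$ is independent of the demand, summing over the values $s+1$ of $N(x)$ proves (10).

By (A3), $W(x)>0$ whenever $r_k(x)>0$ and each of the remaining $l-2$ primaries has mass strictly below $x$.

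*Step 1: if all primaries use the same d.f.s in the states above $j$, then $u_{i,j}$ does not depend on $i$.* By Theorem 2, $G_i-G_k$ is a nonnegative measure on $(-\infty,L_{k,j})$. So (9) and (4), applied at $L_{k,j}$, give $u_{i,j}\ge u_{k,j}$. Now exchange $i$ and $k$. Under the same hypothesis, (4) then gives

$$r_i\le r_k\quad\text{on }\operatorname{supp}\psi_{k,j}.\tag{11}$$

In particular (11) holds for $j=n$.

*Step 2: all the $L_{i,n}$ are equal.* Let $L$ be their maximum, let $T=\{k:L_{k,n}=L\}$, and suppose that some $i\notin T$. Then $G_i(L-)>0$. For $k\in T$, (9) and (10) give
$$r_i(x)-r_k(x)\ge W(x)\,[\gamma G_i(x-)-G_k(x-)].$$
If some $k\in T$ has $G_k(L)=0$, the right side is positive at points of $\operatorname{supp}\psi_{k,n}$ slightly above $L$. If $T=\{k\}$, it is positive at $x=L$. Both conclusions contradict (11).

In the remaining case, $T$ contains distinct primaries $k,k'$, and every member of $T$ has an atom at $L$. By (A3), choose $s\in\{1,\dots,l-1\}$ with $P(N(L)=s)>0$. With positive probability all of the following occur:

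- $N(L)=s$, and these $s$ secondaries come first;
- $k'$ quotes $L$, and $k$ has the last priority;
- exactly $s-1$ of the remaining primaries are available, and they quote at most $L$.

An offer of $k$ at $L$ is then unsold, although it would be sold if $k$ won all ties. So $\hat r_k(L)<r_k(L)$. By (4), quoting $L$ is not optimal for $k$ in any state, which contradicts the atom.

*Step 3: induction on $j=n,\dots,1$.* Assume that the d.f.s in the states above $j$ are common to all primaries. If those in state $j$ are not, choose $i,k$ such that $\Delta=q_j(\psi_{i,j}-\psi_{k,j})$ has supremum $d>0$. Choose $z$ with $\Delta(z)>(1-\gamma)d$. Then $z\ge L$ and $\psi_{k,j}(z)<1$.

There are points $x>z$ of $\operatorname{supp}\psi_{k,j}$ for which the $\psi_{k,j}$-mass of $(z,x)$ is arbitrarily small. Choose one with $\Delta(x-)>(1-\gamma)d$. Since $x>L$, Step 2 gives $W(x)>0$.

Strictly below $x$, primary $k$ has no mass from states lower than $j$, and the states above $j$ cancel in (9). Thus $r_i(x)-r_k(x)\ge\int_{y<x}\kappa\,d\Delta$.

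By (10), the set $I_t$ in (6) equals $(-\infty,x)$ for $t<\gamma W(x)$ and is empty for $t\ge W(x)$. For every $t$ we have $\Delta(I_t)\ge\Delta(x-)-d$. Therefore
$$r_i(x)-r_k(x)\ge W(x)\,[\Delta(x-)-(1-\gamma)d]>0,$$
contrary to (11). Hence the NE is symmetric, and Theorems 3 and 5 complete the proof. ∎

### E. Proof of Section V

*Proof of Theorem 7.* We construct a market with two distinguished states, in which a high price pays in either state when the other is priced low. For $s\in\{1,2\}$ write $s'=3-s$.

Since $g^1,g^2$ are not concordant, one of them strictly prefers some offer to another, while the other profile does not. These offers must be in different states. Raising the price of the first offer slightly makes both preferences strict and opposite.

By continuity there are states $j_1\ne j_2$ and nondegenerate closed intervals $J_1,J_2\subset(c,\infty)$ with the following property. Profile $g^s$ strictly prefers every offer in $\{j_s\}\times J_s$ to every offer in $\{j_{s'}\}\times J_{s'}$.

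*The market.* We fix a small $\epsilon>0$ below and then take $\delta>0$ sufficiently small. Constants in $O(\cdot)$ depend neither on $\delta$ nor on the strategies. Let $q_{j_1}=q_{j_2}=\delta$, and let $q_j=\delta^3$ for the other states. Put
$$C=\epsilon\binom{l-1}{2},\qquad p_s=\max J_s,\qquad b_s=c+(p_s-c)(1-1.33\,C\delta^2).$$
For small $\delta$ we have $b_s\in J_s$. Under $g^s$, the four offers
$$(j_s,b_s),\quad(j_s,p_s),\quad(j_{s'},b_{s'}),\quad(j_{s'},p_{s'})$$
have strictly increasing penalties. Let $T^s_1,\dots,T^s_4$ be the secondaries with profile $g^s$ whose thresholds are these four penalties, in this order. The demand is one of the following populations, arranged in uniformly random order.

| Population | Probability | Members |
|---|---|---|
| $\Omega_0$ | $1-2\epsilon-\delta^3$ | three of $T^1_2$ and $m-3$ of $T^2_2$ |
| $\Omega_s$, $s=1,2$ | $\epsilon$ each | $m-3$ of $T^s_1$, one $T^s_3$ and two of $T^s_4$ |
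| $\Omega_3$ | $\delta^3$ | $m$ with profile $g^1$ and threshold $g^1_1(c+1)$ |

(A1) holds with a bound $\bar p$ independent of $\epsilon$ and $\delta$. Population $\Omega_3$ ensures (A2), and $m<l$ ensures (A3). Fix $\epsilon$ so that
$$3\epsilon(\bar p-c)<\tfrac12\min_s(p_s-c).$$

Cap the price in state $j_1$ at $b_1$, and in all other states at $\bar p$. By Lemma 4 the capped game has a symmetric NE. We show that it is an NE without the caps. Prices above $\bar p$ never sell, so only the cap $b_1$ needs attention.

*Step 1: locating the prices.* Tag one primary. Call an outcome *regular* if the population is not $\Omega_3$, at most two competitors are available, and all available competitors are in states $j_1,j_2$. Irregular outcomes have probability $O(\delta^3)$.

In a regular outcome, any offer accepted by at least three secondaries is sold. This applies to $(j_s,b_s)$ in each of $\Omega_0,\Omega_1,\Omega_2$. Hence

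$$u_{j_s}\ge(p_s-c)\big(1-1.33\,C\delta^2-O(\delta^3)\big),\qquad s=1,2.\tag{12}$$

For small $\delta$, prices below $J_s$ earn less than this. A price above $p_s$ in state $j_s$ is rejected by everyone in $\Omega_0$. It earns at most $3\epsilon(\bar p-c)$, which is also less. So the prices in state $j_s$ lie in $J_s$ almost surely.

*Step 2: state $j_2$ is priced above $b_2$.* Consider the offer $(j_2,p_2)$ in a regular outcome. It is sold under $\Omega_0$ and $\Omega_2$. Under $\Omega_1$ it is unsold only if there are two competitors and the two secondaries $T^1_4$ buy from them.

A competitor in state $j_1$ quotes at most $b_1$, so every member of $\Omega_1$ accepts its offer. With one such competitor, failure to sell requires the first secondary to be a $T^1_4$. This has probability $2/m$. With two such competitors, it requires the first two secondaries to be of type $T^1_4$. This has probability $2/(m(m-1))$.

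The cases of zero, one and two competitors in state $j_1$ have relative weights $1,2,1$. The offer is therefore unsold with probability at most
$$C\delta^2\Big(1+\frac4m+\frac2{m(m-1)}\Big)+O(\delta^3).$$
For $m\ge13$ the expression in parentheses is at most $103/78<1.33$. Thus $u_{j_2}>b_2-c$ for small $\delta$, and the prices in state $j_2$ lie in $(b_2,p_2]$ almost surely.

*Step 3: the cap does not bind.* Prices above $p_1$ were excluded in Step 1. Consider a deviation $(j_1,p)$ with $b_1<p\le p_1$.

Suppose that the population is $\Omega_2$ and that exactly two competitors are available, each in state $j_1$ or $j_2$. This has probability $4C\delta^2-O(\delta^3)$. By Steps 1 and 2, the offers of both competitors are rejected by $T^2_1$ and are preferred to the deviation under $g^2$. Only the two secondaries $T^2_4$ accept the deviation. With probability $1/3$ both of them precede $T^2_3$, and they then buy from the two competitors.

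The deviation therefore earns at most
$$(p_1-c)\big(1-\tfrac43C\delta^2+O(\delta^3)\big).$$
Since $4/3>1.33$, this is less than the bound in (12) for small $\delta$.

We have found a symmetric NE of the uncapped market with
$$u_{j_1}\le b_1-c,\qquad u_{j_2}>b_2-c.$$
Capping state $j_2$ at $b_2$ instead gives, by the same argument in the same market, a symmetric NE with
$$u_{j_1}>b_1-c,\qquad u_{j_2}\le b_2-c.$$
The two profit vectors differ. ∎

## References

[1] A. Ghosh and S. Sarkar, "Quality sensitive price competition in spectrum oligopoly," *Proc. IEEE ISIT*, 2013; arXiv:1305.3351.

[2] A. Ghosh and S. Sarkar, "Quality sensitive price competition in spectrum oligopoly: Part 1," arXiv:1404.2514, 2014.

[3] G. S. Kasbekar and S. Sarkar, "Spectrum pricing games with random valuations of secondary users," *IEEE J. Sel. Areas Commun.*, vol. 30, 2012.

[4] M. Janssen and E. Rasmusen, "Bertrand competition under uncertainty," *J. Industrial Economics*, vol. 50, 2002.

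[5] G. S. Kasbekar and S. Sarkar, "Spectrum pricing games with arbitrary bandwidth availability probabilities," *Proc. IEEE ISIT*, 2011.

[6] B. Allen and M. Hellwig, "Bertrand–Edgeworth oligopoly in large markets," *Rev. Economic Studies*, vol. 53, 1986.

[7] E. Maskin and J. Riley, "Uniqueness of equilibrium in sealed high-bid auctions," *Games and Economic Behavior*, vol. 45, pp. 395–409, 2003.

[8] B. Lebrun, "Uniqueness of the equilibrium in first-price auctions," *Games and Economic Behavior*, vol. 55, pp. 131–151, 2006.

[9] P. Dasgupta and E. Maskin, "The existence of equilibrium in discontinuous economic games, I: Theory," *Rev. Economic Studies*, vol. 53, 1986.

[10] J. Nash, "Non-cooperative games," *Annals of Mathematics*, vol. 54, pp. 286–295, 1951.
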